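\documentclass[10pt, a4paper]{scrartcl}

\usepackage{latexsym, amssymb, amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\numberwithin{equation}{section}

\title{Sharp limits of the plug-in approach to precision at the top and recall at the top in cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One score, the posterior probability of the positive class, maximises precision and recall
at every top fraction. We determine how much of this property survives when instances pass
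through $m+1$ selection stages that observe more and more features, and the first shortlist
is at most $R$ times as large as the last. In the worst case, thresholding the exact
posterior at each stage attains the fraction $1/R$ of the optimum. The best scores that share
the posterior's invariance under covariate shift attain $(1+o(1))\,R^{-m/(m+1)}$. Among all
rules whose stages are not tuned to the sizes of later shortlists, the best guarantee is
$(1+o(1))\,(m!)^2\,(\ln\ln R/\ln R)^m$. Hence, already with two stages, no method that is
trained once and adapted by moving thresholds stays within a constant factor of the optimum.
\\[1ex]
\textsc{Keywords:} Plug-in classifier, precision at the top, recall at the top, cascade,
probability ranking principle, lower bound.
\end{abstract}

\section{Introduction}
\label{se:intro}

A retrieval system that may show only a fraction $\alpha$ of the documents should show those
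most likely to be relevant. This is the probability ranking principle of
\citet{robertson}. \citet{clemencon} proved it in the form of classification with a mass
constraint. \citet{tasche} extended their result to arbitrary misclassification costs and to
posterior probabilities with atoms, and concluded that thresholding the posterior maximises
precision at the top and recall at the top. As he points out, the attraction of such a
plug-in classifier is that the score does not depend on $\alpha$. If the user asks for a longer
or shorter list, only a threshold has to be moved.

Large retrieval systems, however, cannot evaluate all features of all documents. They work as
cascades: cheap features produce a shortlist, more expensive features reduce it, and so on.
\citet{zheng} quote list sizes of 10000, 500, 50 and 6 as an example. In a cascade the
posterior is no longer the right score. Consider two equally large groups of documents, one of
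which fits on the shortlist, and suppose that 1\% of the shortlist will be shown.
\begin{itemize}
\item In the first group, 1.1\% of the documents are relevant, and the second stage learns
nothing more about them.
\item In the second group, 1\% are relevant, and the second stage recognises them without error.
\end{itemize}
The posterior prefers the first group and ends with a precision of 1.1\%. The second group
would have given 100\%.

It is natural to hope that some other score repairs this, if not exactly then up to a constant
factor. In this note we show that there is no such score, and we find the size of the
unavoidable loss. Let there be $m+1$ stages, and let the first shortlist be at most $R$ times as
large as the last. Theorem~\ref{th:main} gives the fraction of the optimal precision or recall
that can be guaranteed, with $m$ fixed and $R\to\infty$:
\begin{itemize}
\item For the posterior, it is $1/R$.
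\item For the best choice of one score per stage that, like the posterior, does not depend on
the composition of the population, it is $(1+o(1))\,R^{-m/(m+1)}$.
\item For the best of all rules in which no stage is tuned to the sizes of later shortlists, it
is $(1+o(1))\,(m!)^2(\ln\ln R/\ln R)^m$.
\end{itemize}
The first statement is elementary, and the third is our main result. If the number of stages is
unrestricted, the third guarantee drops to $R^{-1/2}$, up to a factor of two. The distribution is
known throughout, so better estimates of posterior probabilities cannot reduce any of these losses.

Selection in two stages with prescribed rates goes back to \citet{cochran}. The closest earlier
negative result that we know is Proposition~2 of \citet{zheng}. It says that ranking by relevance at
an early stage can lose everything when the later stages are given and may be biased. That result
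concerns one particular score, and the proposed remedy is tuned to the later stages. Our bounds
hold for every score, even if the later stages act optimally. \citet{kleinberg} select a team whose
value is determined by its best few members. They show that the mean is a poor score, whereas a
tail score tuned to the size of the team and to the number of members who count is within a constant
factor of the optimum. Our question is what happens without such tuning.

Two of our tools are borrowed. The scores used for the positive results are indices in the sense
of \citet{gittins} and \citet{weitzman}. Hedging over a geometric grid, and hard examples with widely
separated scales, are familiar from simultaneous optimisation \citep{goel, gupta}. In particular,
\citeauthor{gupta} obtain a bound of order $\log d/\log\log d$ on the number of schedules needed
to serve all ordered norms on $d$ machines. To our knowledge, the bounds for cascades in
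Theorem~\ref{th:main}~(ii)--(iv) are new.

The remaining sections have the following contents:
\begin{itemize}
\item Section~\ref{se:main} defines cascades of randomised decision classifiers, and states and proves
Theorem~\ref{th:main}.
\item Section~\ref{se:precision} translates the theorem into precision and recall.
\item Section~\ref{se:binormal} shows that the binormal benchmark cannot detect the loss.
\item Section~\ref{se:concl} sums up and names two open points.
\end{itemize}

\section{Constrained maximisation of true positives in several stages}
\label{se:main}

We use the setting of \citet{tasche}, with one $\sigma$-field of observable events for each stage.

\begin{assumption}\label{as:model}
An integer $m\ge 1$ and a number $R>1$ are fixed. A \emph{model} consists of
\begin{itemize}
\item a probability space $(\Omega,\mathcal{A},\Prob)$,
\item an event $A\in\mathcal{A}$ with $0<\Prob[A]<1$, the positive class, and
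\item $\sigma$-fields $\cH_0\subset\cH_1\subset\dots\subset\cH_m\subset\mathcal{A}$, where $\cH_t$
represents the features available at stage $t$.
\end{itemize}
The posterior probability at stage $t$ is denoted by $\eta_t=\Prob[A\,|\,\cH_t]$.
\end{assumption}

A randomised decision classifier (RDC) for stage $t$ is an $\cH_t$-measurable random variable with
values in $[0,1]$. In the next definition, $H_t$ is the probability that the instance survives
all of the stages $0,\dots,t$.

\begin{definition}[Cascade]\label{de:cascade}
A \emph{cascade} is a sequence $H=(H_0,\dots,H_m)$ of RDCs for the stages $0,\dots,m$ with
$H_0\ge\dots\ge H_m$. We put $H_{-1}=1$. A \emph{budget} is a vector $\alpha$ with
\[
1\ \ge\ \alpha_0\ \ge\ \dots\ \ge\ \alpha_m\ \ge\ \alpha_0/R\ >\ 0.
\]
The cascade is \emph{feasible} for $\alpha$ if $\E[H_t]\le\alpha_t$ for $t=0,\dots,m$.
\end{definition}

The probability of a true positive and its optimal value are
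\[
\TP(H)=\E[H_m\,\ind_A],\qquad V(\alpha)=\sup\{\TP(H): H\text{ is feasible for }\alpha\}.
\]
Constant RDCs show that $V(\alpha)\ge\alpha_m\Prob[A]>0$.

Next we describe thresholding among the survivors of earlier stages. Let $G$ be an RDC, $S$ a
real random variable (a score) and $a>0$. If $\E[G]\le a$, put $\Top(G,S,a)=G$. Otherwise put
\begin{equation}\label{eq:top}
\Top(G,S,a)=G\,\bigl(\ind_{\{S>q\}}+\gamma\,\ind_{\{S=q\}}\bigr),
\end{equation}
where $q\in\mathbb{R}$ and $\gamma\in[0,1]$ make the expectation equal to $a$. The variables of the
form \eqref{eq:top} are totally ordered, so the result is almost surely unique. The classifier
$H_q$ of \citet{tasche} is $\Top(1,\eta_0,\alpha_0)$. Its optimality takes the following form:
if $0\le S\le 1$, $0\le G'\le G$ and $\E[G']\le a$, then
\begin{equation}\label{eq:onestage}
\E[G'S]\ \le\ \E[\Top(G,S,a)\,S].
\end{equation}
Indeed, in the non-trivial case we have $q\ge0$ and $(\Top(G,S,a)-G')(S-q)\ge0$.

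\begin{definition}[Rules]\label{de:rules}
A \emph{rule} assigns a feasible cascade $H$ to each model and budget $\alpha$. Its
\emph{efficiency} is the infimum of $\TP(H)/V(\alpha)$ over all models and budgets.
\begin{itemize}
\item A rule is \emph{non-anticipative} if, in each model, $H_t$ depends on the budget only
through $\alpha_0,\dots,\alpha_t$.
\item A \emph{plug-in rule} has the form $H_t=\Top(H_{t-1},S_t,\alpha_t)$, with
$\cH_t$-measurable scores $S_t$ that may depend on the model and on $R$ but not on the budget.
\item A plug-in rule is \emph{invariant} if its scores stay the same when $\Prob$ is replaced by an
equivalent probability measure with an $\cH_0$-measurable density (covariate shift).
\item The \emph{posterior rule} is the plug-in rule with $S_t=\eta_t$.
\end{itemize}
We write $e_{\mathrm{post}}$ for the efficiency of the posterior rule. The suprema of the efficiencies
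of invariant plug-in rules and of non-anticipative rules are $e_{\mathrm{inv}}$ and $e_{\mathrm{na}}$.
\end{definition}

Covariate shift does not change conditional expectations given $\cH_t$, so the posterior rule is
invariant. Every plug-in rule is non-anticipative. Hence
$e_{\mathrm{post}}\le e_{\mathrm{inv}}\le e_{\mathrm{na}}$. With a single stage, all three numbers
would equal $1$ by \eqref{eq:onestage}.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:model}, the following statements hold.
\begin{itemize}
\item[(i)] $e_{\mathrm{post}}=1/R$.
\item[(ii)] With $r=R^{1/(m+1)}$,
\[
\frac1{1+r+\dots+r^m}\ \le\ e_{\mathrm{inv}}\ \le\ \frac1{r^m}.
\]
\item[(iii)] For fixed $m$ and $R\to\infty$,
\[
e_{\mathrm{na}}\ =\ (1+o(1))\,(m!)^2\left(\frac{\ln\ln R}{\ln R}\right)^{m}.
\]
\item[(iv)] For all $m$ and $R$ we have $e_{\mathrm{na}}\ge R^{-1/2}$. If $m\ge2$, then also
$e_{\mathrm{na}}\le 2\,R^{-1/2}+1/\lfloor m/2\rfloor$.
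\end{itemize}
\end{theorem}

Statement (iii) has a negative and a positive side. The negative side applies even if every stage
is retrained on the survivors of the previous stage and knows its own budget. For $m=1$, the only
thing hidden from the first stage is the length of the final list. The positive side needs no
retraining: each stage thresholds several fixed invariant scores and keeps the union of the results.

The proof rests on two lemmas. The first describes the family of models from which all our examples
are taken. Let $I$ be a finite set of types. For each $i\in I$, fix
\[
1=b^i_0\ge b^i_1\ge\dots\ge b^i_m\ge 1/R,\qquad 0<v_i\le1,\qquad p_i>0,
\]
with $\sum_i p_i=1$. Let $T$, $U$ and $Z$ be independent, with $\Prob[T=i]=p_i$ and with $U,Z$
uniform on $[0,1]$. Define
\begin{equation}\label{eq:model}
B_t=\{Z\le b^T_t\},\qquad \cH_t=\sigma(T,U,B_0,\dots,B_t),\qquad A=\{Z\le v_T/(2R)\}.
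\end{equation}
The type is visible from the start. By stage $t$, all but a fraction $b^i_t$ of the instances of
type $i$ have been recognised as negative. The variable $U$ is included only to allow for
randomised scores.

\begin{lemma}\label{le:types}
In the model \eqref{eq:model}, let $j\in I$ and $0<\alpha_0\le p_j$, and let $H$ be feasible for the
budget $\alpha=\alpha_0\,b^j$. Put $z_t(i)=p_i\,\E[H_t\,|\,\{T=i\}\cap B_t]/\alpha_0$. Then $z_t(i)$ is
non-increasing in $t$, and
\begin{subequations}
\begin{align}
\sum_{i\in I} z_t(i)\,\frac{b^i_t}{b^j_t}\ &\le\ 1,\qquad t=0,\dots,m,\label{eq:load}\\
\frac{\TP(H)}{V(\alpha)}\ &\le\ \sum_{i\in I} z_m(i)\,\frac{v_i}{v_j}.\label{eq:ratio}
\end{align}
\end{subequations}
\end{lemma}

\textbf{Proof.} On $\{T=i\}\cap B_t$, all of $B_0,\dots,B_t$ occur. Hence $H_t$ is a function
$h_t(i,U)$ there, and $z_t(i)=p_i\,\E[h_t(i,U)]/\alpha_0$. Monotonicity follows from
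$H_t\le H_{t-1}$. The inequality
\[
\alpha_0\,b^j_t\ \ge\ \E[H_t\ind_{B_t}]\ =\ \alpha_0\sum_i z_t(i)\,b^i_t
\]
gives \eqref{eq:load}. Since $A\subset B_m$, we have $\TP(H)=\alpha_0\sum_i z_m(i)\,v_i/(2R)$. The cascade
with components $(\alpha_0/p_j)\,\ind_{\{T=j\}\cap B_t}$ is feasible and shows that
$V(\alpha)\ge\alpha_0\,v_j/(2R)$. This gives \eqref{eq:ratio}. \qed

\medskip
The second lemma supplies the scores for the positive results. Fix $c=(c_0,\dots,c_m)$ with
positive entries, and think of $\lambda c_t$ as a fee for passing stage $t$. For $\lambda\ge0$
define
\begin{equation}\label{eq:K}
K_m(\lambda)=\eta_m,\qquad
K_t(\lambda)=\E\bigl[(K_{t+1}(\lambda)-\lambda c_{t+1})^+\,\big|\,\cH_t\bigr],\quad t<m.
\end{equation}
We take versions that have values in $[0,1]$ and are non-increasing and Lipschitz continuous in
$\lambda$. They are obtained by backward induction, first for rational $\lambda$ and then by
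continuity. Let the \emph{index} $S^c_t$ be the unique $\lambda\ge0$ with $K_t(\lambda)=\lambda c_t$.
Then
\begin{equation}\label{eq:sign}
K_t(\lambda)-\lambda c_t\quad\text{has the same sign as}\quad S^c_t-\lambda .
\end{equation}
In particular, $S^c_t$ is $\cH_t$-measurable. It is invariant under covariate shift because it is built
from conditional expectations. It involves only $c_t,\dots,c_m$, and multiplying these by a constant divides
$S^c_t$ by that constant. So the ranking defined by $S^c_t$ depends only on the ratios
$c_u/c_{u-1}$ for $u>t$. At the last stage it is the ranking by $\eta_m$.

\begin{lemma}\label{le:index}
Let $\alpha$ be a budget and $0<a_t\le\alpha_t$ for $t=0,\dots,m$. If a cascade $H$ satisfies
$H_t\ge\Top(H_{t-1},S^c_t,a_t)$ for $t=0,\dots,m$, then
\[
\TP(H)\ \ge\ \frac{\min_t c_t\,a_t}{\sum_t c_t\,\alpha_t}\;V(\alpha).
\]
\end{lemma}

\textbf{Proof.} Let $C=\min_t c_ta_t$ and $D=\sum_t c_t\alpha_t$, so that $C\le D$. Define
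\begin{align*}
F_t(\lambda)&=\lambda C+\E\bigl[H_{t-1}\,(K_t(\lambda)-\lambda c_t)^+\bigr],\qquad t=0,\dots,m,\\
F_{m+1}(\lambda)&=\lambda C+\TP(H).
\end{align*}
By \eqref{eq:K}, $F_{t+1}(\lambda)=\lambda C+\E[H_tK_t(\lambda)]$ for $t=0,\dots,m$.

We first show that $\inf F_{t+1}\ge\inf F_t$, the infima being over $\lambda\ge0$. Let
$G=\Top(H_{t-1},S^c_t,a_t)$, and let $q\ge0$ be its threshold, with $q=0$ if $\E[H_{t-1}]\le a_t$.
If $\lambda\ge q$, then \eqref{eq:sign} shows that $G=H_{t-1}$ on $\{K_t(\lambda)>\lambda c_t\}$. Hence
\begin{equation}\label{eq:above}
F_{t+1}(\lambda)\ \ge\ \lambda C+\E\bigl[G\,(K_t(\lambda)-\lambda c_t)^+\bigr]\ =\ F_t(\lambda).
\end{equation}
If $\lambda<q$, then $\E[G]=a_t$ and $K_t(\lambda)\ge K_t(q)$. Moreover, $K_t(q)\ge qc_t$ on $\{G>0\}$.
Using the equality in \eqref{eq:above} at the point $q$, we get
\[
F_{t+1}(\lambda)\ \ge\ \E[G\,K_t(q)]\ =\ q\,c_ta_t+\E\bigl[G\,(K_t(q)-qc_t)^+\bigr]\ \ge\ F_t(q).
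\]
This proves the claim, and therefore $\TP(H)=\inf F_{m+1}\ge\inf F_0$.

Now let $H^*$ be any cascade that is feasible for $\alpha$. For each $t$ and $\lambda$,
\[
\E[H^*_tK_t(\lambda)]\ \le\ \lambda c_t\alpha_t+\E\bigl[H^*_{t-1}\,(K_t(\lambda)-\lambda c_t)^+\bigr].
\]
For $t\ge1$ the last expectation equals $\E[H^*_{t-1}K_{t-1}(\lambda)]$. Chaining these inequalities gives
\[
\TP(H^*)\ \le\ \lambda D+\E\bigl[(K_0(\lambda)-\lambda c_0)^+\bigr]\ \le\ \tfrac DC\,F_0(\lambda).
\]
Thus $\inf F_0\ge (C/D)\,V(\alpha)$. \qed

\medskip
\textbf{Proof of Theorem~\ref{th:main}~(i).} Let $H$ be the cascade of the posterior rule, so that
$\E[H_t]=\alpha_t$. Any feasible $H^*$ satisfies $\TP(H^*)\le\E[H^*_0\eta_0]\le\E[H_0\eta_0]$ by
\eqref{eq:onestage}. For $t\ge1$, applying \eqref{eq:onestage} with
$G'=(\alpha_t/\alpha_{t-1})H_{t-1}$ gives
$\E[H_t\eta_t]\ge(\alpha_t/\alpha_{t-1})\,\E[H_{t-1}\eta_{t-1}]$. Hence
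$\TP(H)\ge(\alpha_m/\alpha_0)V(\alpha)\ge V(\alpha)/R$.

For the converse, take two types with $p_1=p_2=\alpha_0=1/2$. Let $v_1=1$ and $v_2=1-\varepsilon$, and let
$b^1_t=1$ and $b^2_t=1/R$ for $t\ge1$. The posterior rule has $H_0=\ind_{\{T=1\}}$, so $z_m(2)=0$.
For the budget $\alpha_0b^2$, \eqref{eq:load} gives $z_m(1)\le1/R$. By \eqref{eq:ratio},
$e_{\mathrm{post}}\le1/((1-\varepsilon)R)$. Let $\varepsilon\to0$. \qed

\medskip
\textbf{Proof of Theorem~\ref{th:main}~(ii).} For the guarantee, use the scores $S^c_t$ with $c_t=r^t$ and apply
Lemma~\ref{le:index} with $a_t=\alpha_t$. Let $t$ minimise $c_t\alpha_t$. The quotient
$c_u\alpha_u/(c_t\alpha_t)$ is at most $r^{u-t}$ for $u\ge t$, and at most $R\,r^{u-t}=r^{m+1+u-t}$ for
$u<t$. These bounds add up to $1+r+\dots+r^m$.

For the converse, take $I=\{1,\dots,m+1\}$ and
\[
v_i=r^{i-m-1},\qquad b^i_t=\begin{cases}1,&t<i,\\ 1/R,&t\ge i.\end{cases}
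\]
Arrange the types in a cycle, so that the successor of $j\le m$ is $j+1$ and the successor of $m+1$ is $1$.
In the situation of Lemma~\ref{le:types}, the successor $i$ of $j$ always satisfies
\begin{equation}\label{eq:cycle}
z_m(i)\,v_i/v_j\ \le\ r^{-m}.
\end{equation}
Indeed, if $j\le m$, then \eqref{eq:load} with $t=j$ gives $z_m(i)\le1/R$, while $v_i/v_j=r$. If $j=m+1$, then
$z_m(i)\le1$ and $v_i/v_j=r^{-m}$.

An invariant plug-in rule uses the same first score $S_0$ for all positive weights $(p_k)$. Fix
$0<\varepsilon<1/(m+1)$. Compute $G=\Top(1,S_0,\varepsilon/(m+1))$ under uniform weights, and put
$g_k=\E[G\,|\,T=k]$. Then $g_k\le\varepsilon$ for all $k$. Choose $i$ with maximal $g_i$, so that $g_i>0$,
and let $j$ be the type whose successor is $i$.

Now change the weights to $p_i=1-m\varepsilon$ and $p_k=\varepsilon$ for $k\ne i$. Put
$\alpha_0=\sum_kp_kg_k$, which lies in $(0,p_j]$. Under the new weights, $G$ is a thresholding of $S_0$ with
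expectation $\alpha_0$. So for the budget $\alpha_0b^j$ the rule has $H_0=G$. For $k\neq i$ it follows that
$z_0(k)=\varepsilon g_k/\alpha_0\le\varepsilon/(1-m\varepsilon)$. By \eqref{eq:ratio} and \eqref{eq:cycle},
the efficiency is at most $r^{-m}+mR\,\varepsilon/(1-m\varepsilon)$. Let $\varepsilon\to0$. \qed

\medskip
\textbf{Proof of Theorem~\ref{th:main}~(iii).} Put $L=\ln R$ and $M=\ln L$, and let $R$ be sufficiently
large in terms of $m$. We must show that $1/e_{\mathrm{na}}\sim (L/M)^m/(m!)^2$.

\smallskip
\emph{The example.} For $t=1,\dots,m$ let $w_t=L^tM^{m+1}$, so that $\ln w_t\sim tM$. The types are the
vectors $i=(i_1,\dots,i_m)$ of non-negative integers with
\[
w_1^{i_1}\ \le\ w_2^{i_2}\ \le\ \dots\ \le\ w_m^{i_m}\ \le\ R.
\]
Let $N$ be their number. The points $(i_t\ln w_t/L)_{t=1,\dots,m}$ are the points of a rectangular grid that lie in
the simplex $\{0\le y_1\le\dots\le y_m\le1\}$. The simplex has volume $1/m!$ and the mesh tends to zero. Hence
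\begin{equation}\label{eq:N}
N\ \sim\ \frac1{m!}\prod_{t=1}^m\frac L{tM}\ =\ \frac{(L/M)^m}{(m!)^2}.
\end{equation}
With $|i|=i_1+\dots+i_m$, consider the model \eqref{eq:model} given by
\[
b^i_t=w_t^{-i_t}\quad(t\ge1),\qquad v_i=M^{-|i|},\qquad p_i=1/N,
\]
and fix $\alpha_0=1/N$.

Take a non-anticipative rule with efficiency $e$. Let $z^j_t(i)$ be the numbers from Lemma~\ref{le:types} for
its cascade at the budget $\alpha_0b^j$. They depend on $j$ only through the prefix $(j_1,\dots,j_t)$. In
particular, $z^j_0(i)=z_0(i)$ does not depend on $j$, and $\sum_iz_0(i)\le1$ by \eqref{eq:load}. Summing
\eqref{eq:ratio} over $j$ gives
\begin{equation}\label{eq:sum}
N\,e\ \le\ \sum_{j\in I}\sum_{i\in I}z^j_m(i)\,M^{|j|-|i|}.
\end{equation}
Let $\kappa=(1-1/M)^{-m}$. For every $i$ and every integer $d$, summing $m$ geometric series yields
\begin{equation}\label{eq:geom}
\sum_{j\in\mathbb{Z}^m:\ \max_u(j_u-i_u)\le d}M^{|j|-|i|}\ =\ \kappa\,M^{md}.
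\end{equation}
By \eqref{eq:geom} with $d=0$, the pairs $(i,j)$ with $\max_u(j_u-i_u)\le0$ contribute at most
$\kappa\sum_iz_0(i)\le\kappa$ to \eqref{eq:sum}.

Assign each of the other pairs to the first stage $t$ at which $j_t-i_t$ is maximal. Fix $t$ and a prefix
$(j_1,\dots,j_t)$. For each $i$, the numbers $d=j_t-i_t$ and $z^j_t(i)$ are then determined, and only $d\ge1$
occurs. For such $d$,
\[
M^{md}\ =\ \Bigl(\frac{M^m}{w_t}\Bigr)^{d}\,w_t^{d}\ \le\ \frac{M^m}{w_t}\,w_t^d\ =\ \frac1{ML^t}\,\frac{b^i_t}{b^j_t}.
\]
We use $z^j_m(i)\le z^j_t(i)$, sum over the remaining coordinates of $j$ with \eqref{eq:geom}, and then sum over
$i$ with \eqref{eq:load}. This shows that the pairs with the given stage and prefix contribute at most
\[
\frac\kappa{ML^t}\sum_{i\in I}z^j_t(i)\,\frac{b^i_t}{b^j_t}\ \le\ \frac{\kappa}{ML^t}.
\]
Each coordinate $j_u$ takes at most $1+L/\ln w_u\le L$ values, so there are at most $L^t$ prefixes of length $t$.
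Altogether,
\[
N\,e\ \le\ \kappa\,(1+m/M)\ =\ 1+o(1).
\]
In view of \eqref{eq:N}, this is the required upper bound for $e_{\mathrm{na}}$.

\smallskip
\emph{The matching rule.} For $t=1,\dots,m$ let $s_t=(L/M^3)^t$. Then $\ln s_t\sim tM$ and
$M\le s_1\le\dots\le s_m$. For $t=0,\dots,m$, let $\Gamma_t$ be the set of integer vectors
$(k_{t+1},\dots,k_m)$ with
\[
k_u\ge-1\quad\text{for all }u>t\qquad\text{and}\qquad\prod_{u>t}s_u^{k_u}\ \le\ R\,s_m.
\]
The set $\Gamma_m$ consists of the empty vector. Counting grid points as before, now in a simplex of volume
$(1+o(1))/(m-t)!$, we find that $N_t=|\Gamma_t|$ satisfies
\begin{equation}\label{eq:Nt}
N_t\ \sim\ \frac{t!}{m!\,(m-t)!}\,\Bigl(\frac LM\Bigr)^{m-t}.
\end{equation}
So $N_0/N_t$ is of order $(L/M)^t$, whereas $Ms_t=(L/M)^tM^{1-2t}$. Hence, for large $R$,
\begin{equation}\label{eq:slack}
M\,s_t\,N_t\ \le\ N_0,\qquad t=1,\dots,m.
\end{equation}
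For $k\in\Gamma_t$, let $S^{(k)}_t$ be the index $S^c_t$ with $c_t=1$ and $c_u/c_{u-1}=s_u^{k_u}$ for $u>t$.
Define a rule by
\begin{equation}\label{eq:merge}
H_t\ =\ \max_{k\in\Gamma_t}\ \Top\bigl(H_{t-1},\,S^{(k)}_t,\,\alpha_t/N_t\bigr),\qquad t=0,\dots,m.
\end{equation}
This cascade is feasible because the maximum is at most the sum. The rule is clearly non-anticipative.

Given a budget, we now choose a vector $c$, which is used only in the analysis. Put $c_0=1$. For $t=1,\dots,m$ in turn,
choose the integer $k_t$ such that $c_t=c_{t-1}s_t^{k_t}$ satisfies
\[
\frac1{Ms_t}\ <\ x_t\ \le\ \frac1M,\qquad\text{where }x_t=\frac{c_t\,\alpha_t}{\alpha_0}.
\]
Note that $x_0=1$. For $u\ge1$ and $t\ge0$ we have
\[
s_u^{k_u}=\frac{x_u}{x_{u-1}}\,\frac{\alpha_{u-1}}{\alpha_u}\ \ge\ x_u\ >\ s_u^{-2},
\qquad
\prod_{u>t}s_u^{k_u}=\frac{x_m}{x_t}\,\frac{\alpha_t}{\alpha_m}\ \le\ s_m\,R.
\]
Thus $(k_{t+1},\dots,k_m)\in\Gamma_t$ for every $t$. The corresponding score in \eqref{eq:merge} is a positive
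multiple of $S^c_t$, so Lemma~\ref{le:index} applies with $a_t=\alpha_t/N_t$. By \eqref{eq:slack},
$c_ta_t=\alpha_0x_t/N_t\ge\alpha_0/N_0$ for all $t$. Moreover, $\sum_tc_t\alpha_t\le\alpha_0(1+m/M)$. Therefore
\[
\TP(H)\ \ge\ \frac{V(\alpha)}{N_0\,(1+m/M)}.
\]
Together with \eqref{eq:Nt} for $t=0$, this completes the proof. \qed

\medskip
\textbf{Proof of Theorem~\ref{th:main}~(iv).} For the upper bound, take the types $1,\dots,N$ with
$N=\lfloor m/2\rfloor$. Let $v_i=1$, $p_i=\alpha_0=1/N$ and
\[
b^i_t=\begin{cases}1,&t<i,\\ R^{-1/2},&i\le t\le 2N-i,\\ R^{-1},&t>2N-i.\end{cases}
\]
For a non-anticipative rule, $z_0$ is the same at all the budgets $\alpha_0b^j$. So we can choose $j$ with
$z_0(j)\le1/N$. At this budget, \eqref{eq:load} with $t=j$ gives $\sum_{i>j}z_m(i)\le R^{-1/2}$, and
\eqref{eq:load} with $t=2N+1-j$ gives $\sum_{i<j}z_m(i)\le R^{-1/2}$. Now apply \eqref{eq:ratio}.

For the lower bound, fix a model, $\alpha_0$ and an integer $n\ge2$. Let $\mathcal{B}$ be the finite set of
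budgets $\beta$ with $\beta_0=\alpha_0$ and all entries in $\{\alpha_0R^{-k/n}:k=0,\dots,n\}$. For each
$\beta\in\mathcal{B}$, choose a feasible cascade $H^\beta$ with $\TP(H^\beta)\ge(1-1/n)V(\beta)$. Define
\[
Q(\beta,\beta')=\frac{\TP(H^\beta)}{\TP(H^{\beta'})}\ \min_{0\le u\le m}\frac{\beta'_u}{\beta_u}.
\]
For suitable stages $u$ and $t$ we have
$Q(\beta,\beta')\,Q(\beta',\beta)=(\beta'_u/\beta'_t)\,(\beta_t/\beta_u)$. One of the two factors on the right is at least $1$,
and the other is at least $1/R$. Hence $Q(\beta,\beta')+Q(\beta',\beta)\ge2R^{-1/2}$, and so
$\mu^\top Q\mu\ge R^{-1/2}$ for every probability vector $\mu$ on $\mathcal{B}$. By von Neumann's minimax theorem,
there is a probability vector $\pi$ with
\begin{equation}\label{eq:game}
\sum_{\beta}\pi_\beta\,Q(\beta,\beta')\ \ge\ R^{-1/2}\qquad\text{for all }\beta'\in\mathcal{B}.
\end{equation}
Given a budget $\alpha$ with first entry $\alpha_0$, round each entry down to obtain $\beta'\in\mathcal{B}$, and put
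\[
H_t=\sum_\beta\pi_\beta\,\Bigl(\min_{0\le u\le t}\frac{\beta'_u}{\beta_u}\Bigr)\,H^\beta_t .
\]
The minimum is at most $1$ and non-increasing in $t$, so $H$ is a cascade. It satisfies
$\E[H_t]\le\beta'_t\le\alpha_t$, and $H_t$ depends only on $\alpha_0,\dots,\alpha_t$. Multiplying a cascade that is feasible
for $\alpha$ by $R^{-1/n}$ makes it feasible for $\beta'$, so $V(\beta')\ge R^{-1/n}V(\alpha)$. By \eqref{eq:game},
\[
\TP(H)\ \ge\ R^{-1/2}\,\TP(H^{\beta'})\ \ge\ R^{-1/2}\,(1-1/n)\,R^{-1/n}\,V(\alpha).
\]
Since $n$ is arbitrary, $e_{\mathrm{na}}\ge R^{-1/2}$. \qed

\begin{remark}\label{rm:comments}\
\normalfont
\begin{itemize}
\item[(i)] The two factors $m!$ in Theorem~\ref{th:main}~(iii) have different origins. One comes from the
ordering of the budgets. The other comes from what is revealed along the cascade. Stage $t$ has to hedge
against roughly $L^t$ times fewer scenarios than stage $0$, and it can therefore absorb a mismatch of about $L^t$ in
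its budget. This leaves only about $L/(tM)$ essentially different values of $\alpha_t$.
\item[(ii)] Invariance cannot be dropped from Theorem~\ref{th:main}~(ii). Let $m=1$. Replace each score
$S^{(k)}_0$ in \eqref{eq:merge} by its rank from the top in the population, with ties broken by independent
randomisation so that the rank is uniform on $[0,1]$. Sort the instances by the smallest of their $N_0$ ranks. The
top fraction $\alpha_0$ then contains the top fraction $\alpha_0/N_0$ of each score, so Lemma~\ref{le:index} applies as before.
Hence, for two stages, one randomised first score attains $(1+o(1))\ln\ln R/\ln R$. The best invariant score attains only
$(1+o(1))R^{-1/2}$.
\item[(iii)] In all our examples $\eta_m\le1/2$ and $A\notin\cH_m$. So each stage satisfies the assumptions of
\citet{tasche}, and the bounds do not rely on a last stage that reveals the class.
\end{itemize}
\end{remark}

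\section{Consequences for precision at the top and recall at the top}
\label{se:precision}

Precision and recall at the top refer to lists of an exactly prescribed size, whereas
Definition~\ref{de:cascade} has inequality constraints. The difference is immaterial. Given a feasible cascade $H$,
put $H'_{-1}=1$ and
\[
H'_t=H_t+\theta_t\,(H'_{t-1}-H_t),\qquad t=0,\dots,m.
\]
Because $\E[H_t]\le\alpha_t\le\E[H'_{t-1}]$, we can choose $\theta_t\in[0,1]$ such that $\E[H'_t]=\alpha_t$.
This fills up each list with randomly chosen survivors. It preserves non-anticipativity and does not decrease $\TP$.
Plug-in rules use their budgets in full anyway.

If $\E[H_m]=\alpha_m$, then
\[
\text{precision}(H)=\frac{\TP(H)}{\alpha_m},\qquad \text{recall}(H)=\frac{\TP(H)}{\Prob[A]}.
\]
Hence $\TP(H)/V(\alpha)$ is both the attained fraction of the optimal precision and the attained fraction of the
optimal recall at the top fraction $\alpha_m$. Theorem~\ref{th:main} holds unchanged for both measures.

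For instance, the list sizes quoted in Section~\ref{se:intro} correspond to $m=3$ and $R=10000/6$. By
Theorem~\ref{th:main}~(ii), every invariant plug-in rule has a model and a budget in this range for which it attains
less than $1/260$ of the optimal precision. Statement (iii) is asymptotic, and we do not claim that it is accurate
for values of $R$ of this size.

One may also bound the top fraction from below instead of bounding the ratio of the list sizes. Suppose that all
vectors with $1\ge\alpha_0\ge\dots\ge\alpha_m\ge\varepsilon$ are admitted. Then the best guarantee of a non-anticipative rule is
\[
(1+o(1))\,(m!)^2\left(\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\right)^m
\qquad\text{as }\varepsilon\to0.
\]
The rule \eqref{eq:merge} with $R=1/\varepsilon$ attains this value. For the converse, use the example from the proof of (iii)
with $R=1/(\varepsilon\,(\ln(1/\varepsilon))^m)$. It has $N\le(\ln R)^m$ types, so its budgets satisfy
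$\alpha_m\ge1/(NR)\ge\varepsilon$.

\section{The binormal case with equal covariances}
\label{se:binormal}

\citet{tasche} proposes the binormal model with equal variances as a first benchmark for methods that maximise
precision at the top. In its multi-stage version, $(X_0,\dots,X_m)$ is normally distributed in each class,
with the same positive definite covariance matrix, and $\cH_t=\sigma(X_0,\dots,X_t)$. A standard monotonicity argument shows that
the posterior rule is then optimal for every budget.

A lower triangular linear transformation of the features leaves the $\cH_t$ unchanged. We may therefore assume that the $X_t$ are
independent with unit variance in each class. The log-odds $\ell_t=\ln(\eta_t/(1-\eta_t))$ then satisfy
$\ell_t=\ell_{t-1}+\xi_t$ for $t\ge1$. Given the class, $\xi_t$ is independent of $\cH_{t-1}$ and has the distribution
$\mathcal{N}(\pm\delta_t^2/2,\,\delta_t^2)$, where $\delta_t$ is the difference of the class means of $X_t$ and the sign is that
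of the class.

Let $\Psi$ be the set of bounded, non-negative and non-decreasing functions on $\mathbb{R}$. For $\psi\in\Psi$,
let $\psi_\pm(\ell)$ be the expectation of $\psi(\ell+\xi_t)$ in the two classes. Then
\begin{equation}\label{eq:mono}
\E[\psi(\ell_t)\,|\,\cH_{t-1}]=\eta_{t-1}\,\psi_+(\ell_{t-1})+(1-\eta_{t-1})\,\psi_-(\ell_{t-1}).
\end{equation}
Since $\psi_\pm\in\Psi$ and $\psi_+\ge\psi_-$, the right-hand side is a function of $\ell_{t-1}$ that belongs to $\Psi$.

Let $H$ be the cascade of the posterior rule and $H^*$ any feasible cascade. We show by induction on $t$ that
\begin{equation}\label{eq:dom}
\E[H_t\,\psi(\ell_t)]\ \ge\ \E[H^*_t\,\psi(\ell_t)]\qquad\text{for all }\psi\in\Psi.
\end{equation}
We have $\E[H_{t-1}\psi(\ell_t)]\ge\E[H^*_{t-1}\psi(\ell_t)]$. This is trivial for $t=0$, and it follows from \eqref{eq:mono} and the
induction hypothesis for $t\ge1$. If $\psi\in\Psi$ is an indicator function, then
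\[
\E[H_t\psi(\ell_t)]=\min\bigl(\alpha_t,\ \E[H_{t-1}\psi(\ell_t)]\bigr)\ \ge\ \E[H^*_t\psi(\ell_t)].
\]
Integration over level sets gives \eqref{eq:dom} for all $\psi\in\Psi$. With $t=m$ and $\psi(\ell)=1/(1+e^{-\ell})$, we obtain
$\TP(H)=V(\alpha)$.

So the binormal benchmark shows none of the losses in Theorem~\ref{th:main}. A small modification is enough to
expose the first of them. Let $m=1$, and let the first stage observe only to which of two equally large groups an instance belongs.
The positive class has probability $1/R$ in the first group and $(1-\varepsilon)/R$ in the second. Within each group,
$X_1$ is binormal with unit variances. The class means are equal in the first group and differ by $\delta$ in the second.
For the budget $(1/2,\,1/(2R))$, the posterior rule shortlists the first group and has precision $1/R$.
Shortlisting the second group gives a precision that tends to $1-\varepsilon$ as $\delta\to\infty$.

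\section{Conclusions}
\label{se:concl}

With a single selection stage, one score is optimal for all top fractions. With two or more stages, this fails even as an
approximation and even if all probabilities are known. The reason is that the value of shortlisting an instance depends
on how much will be learnt about it later, and on whether the later lists are long enough to make use of it. For a fixed number of
stages, we have determined the resulting loss with its leading constant, both for invariant scores and for arbitrary
non-anticipative rules. Merging the top lists of several invariant scores reduces the loss from a power of $R$ to a power of
$\ln R/\ln\ln R$, and no non-anticipative rule does asymptotically better.

Two points remain open. For an unrestricted number of stages, the bounds in Theorem~\ref{th:main}~(iv) differ by a factor of two.
For three or more stages, we have not determined whether the value in Theorem~\ref{th:main}~(iii) can be attained with one
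non-invariant score per stage.

\begin{thebibliography}{10}

\bibitem[Cl\'emen\c{c}on and Vayatis(2007)]{clemencon}
S.~Cl\'emen\c{c}on and N.~Vayatis.
Ranking the best instances.
\emph{Journal of Machine Learning Research}, 8:2671--2699, 2007.

\bibitem[Cochran(1951)]{cochran}
W.~G. Cochran.
Improvement by means of selection.
In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability},
pages 449--470, 1951.

\bibitem[Gittins(1979)]{gittins}
J.~C. Gittins.
Bandit processes and dynamic allocation indices.
\emph{Journal of the Royal Statistical Society, Series B}, 41:148--177, 1979.

\bibitem[Goel and Meyerson(2006)]{goel}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or convex costs.
\emph{Algorithmica}, 44:301--323, 2006.

\bibitem[Gupta et~al.(2023)]{gupta}
S.~Gupta, J.~Moondra, and M.~Singh.
Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees.
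arXiv:2311.03230, 2023.

\bibitem[Kleinberg and Raghu(2018)]{kleinberg}
J.~Kleinberg and M.~Raghu.
Team performance with test scores.
\emph{ACM Transactions on Economics and Computation}, 6(3--4), 2018.

\bibitem[Robertson(1977)]{robertson}
S.~E. Robertson.
The probability ranking principle in IR.
\emph{Journal of Documentation}, 33:294--304, 1977.

\bibitem[Tasche(2018)]{tasche}
D.~Tasche.
A plug-in approach to maximising precision at the top and recall at the top.
arXiv:1804.03077, 2018.

\bibitem[Weitzman(1979)]{weitzman}
M.~L. Weitzman.
Optimal search for the best alternative.
\emph{Econometrica}, 47:641--654, 1979.

\bibitem[Zheng et~al.(2024)]{zheng}
K.~Zheng, H.~Zhao, R.~Huang, B.~Zhang, N.~Mou, Y.~Niu, Y.~Song, H.~Wang, and K.~Gai.
Full stage learning to rank: A unified framework for multi-stage systems.
arXiv:2405.04844, 2024.

\end{thebibliography}

\end{document}
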